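\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\dist}{\operatorname{dist}}

\title{A sharp stepsize threshold for two time scale stochastic approximation with nonsmooth slow updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two time scale stochastic approximation whose slow drift is only $\theta$-H\"older, $0\le\theta<1$, where $\theta=0$ allows any bounded update. For regularly decreasing stepsizes $b_n=o(a_n)$, noise with exponential tails and nondegenerate fast noise, the fast iterate is guaranteed to avoid linearly unstable equilibria if and only if $\liminf b_n^2/(a_n^{3-\theta}\log^{1-\theta}n)=0$. Under this condition, bounded iterates lock onto an exponentially stable branch from any initial point, with an all-time concentration bound, provided the other recurrent sets of the fast dynamics are repelling. These may be strict saddles, unstable cycles, or chaotic saddles with one expanding direction. When the condition fails, a normalized slow update with large enough gain reverses the order of the time scales and can trap the fast iterate at a saddle.
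\end{abstract}

\section{Introduction}

Let $z_k=(x_k,y_k)\in\R^d\times\R^s$ be generated by
\begin{align}
x_{k+1}&=x_k+a_k\big(h(x_k,y_k)+M^{(1)}_{k+1}\big),\label{eq:x}\\
y_{k+1}&=y_k+b_k\big(g(x_k,y_k)+M^{(2)}_{k+1}\big),\label{eq:y}
\end{align}
where $\epsilon_k:=b_k/a_k\to0$. In the standard picture, $\{x_k\}$ follows the ordinary differential equation (ODE)
\begin{equation}\label{eq:ode}
\dot x(t)=h(x(t),y)
\end{equation}
with $y$ frozen. If \eqref{eq:ode} has a globally asymptotically stable equilibrium $\lambda(y)$, then bounded iterates satisfy $x_k-\lambda(y_k)\to0$, and $\{y_k\}$ follows $\dot y=g(\lambda(y),y)$ \cite{B97}. This is what lets the scheme stand in for a nested loop. Borkar and Pattathil \cite{BP} made the picture quantitative, by bounding the conditional probability that the iterates stay near their targets at all times after a given one.

In their estimate for the fast iterate, $g$ enters only through a bound on its size. This suggests that the slow update may be anything bounded, such as a sign, a normalized gradient or a greedy step. It is also known that noise drives a single time scale scheme away from unstable equilibria and cycles \cite{Pem,BD,Ben}. This suggests that \eqref{eq:ode} may have such sets besides $\lambda(y)$, as it does in nonconvex problems. We show that $\epsilon_k\to0$ is not enough to make both relaxations at once, and we find the exact separation that is needed.

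An example shows what goes wrong. Write $x=(u,v)\in\R^2$ and let
\begin{equation}\label{eq:ex}
f(x,y)=\tfrac14\|x\|^4-\tfrac72\|x\|^2+6v+y(u+v-2)-\tfrac1{16}y^2 .
\end{equation}
For each $y\in\R$, $f(\cdot,y)$ has one local minimum, and all its other critical points are linearly unstable. To solve $\max_y\min_xf$, take $h=-\nabla_xf$, $g=\operatorname{sgn}(\partial_yf)$, independent standard Gaussian noise, $a_n=n^{-\alpha}$ and $b_n=n^{-\beta}$, with $0<\alpha<\beta\le1$. If $\beta\ge3\alpha/2$, bounded iterates converge to the solution almost surely. If $\beta<3\alpha/2$, then with positive probability $x_n$ converges to a saddle and $y_n$ to a wrong value.

The general threshold is expressed through
\begin{equation}\label{eq:R}
R_n:=\frac{\epsilon_n^{2/(1-\theta)}}{a_n},\qquad\text{so that}\qquad
\Big(\frac{R_n}{\log n}\Big)^{1-\theta}=\frac{b_n^2}{a_n^{3-\theta}\log^{1-\theta}n},
\end{equation}
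where $\theta\in[0,1)$ is the H\"older exponent of $g$. Under (A1)--(A3) below we prove the following.
\begin{enumerate}
\item Suppose that $\lambda(y)$ is exponentially stable and that the other recurrent sets of \eqref{eq:ode} are repelling in the sense of Section \ref{sec:rep}. Bounded iterates satisfy $x_n-\lambda(y_n)\to0$ a.s.\ for all such problems if and only if $\liminf R_n/\log n=0$ (Theorem \ref{thm:iff}). Sufficiency comes with a concentration bound that holds from any initial point in a compact set (Theorem \ref{thm:conc}).
\item If $R_n=o(\log n)$, then bounded iterates spend a vanishing fraction of their time away from the closure of the nonrepelling recurrent sets, however many there are. The slow iterate follows the differential inclusion built on these sets alone (Theorem \ref{thm:sel}). No gradient structure or Lyapunov function is assumed.
\item If $\liminf R_n/\log n>0$, a normalized slow update with large gain can converge to equilibria that satisfy a stability condition for the \emph{opposite} order of time scales, even if they are unstable for \eqref{eq:ode} (Theorem \ref{thm:rev}).
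\end{enumerate}
The reason for \eqref{eq:R} is the following. Between two points at distance $\delta$, the drift $\epsilon_ng$ varies by $\epsilon_n\delta^\theta$, while $h$ varies by $\delta$. So below the distance $\epsilon_n^{1/(1-\theta)}$, the iterate $y_n$ is not slow and can act as a feedback controller. The noise acts at the distance $\sqrt{a_n}$, and overpowers this controller with probability about $e^{-CR_n}$ per unit of time. A logarithmic threshold results, as in simulated annealing \cite{Haj}.

Finite time bounds obtained after \cite{BP}, such as \cite{HLZ} and the recent \cite{SBM}, which allows projections and Markov noise, assume a strongly monotone or contractive fast map. Set-valued drifts are treated in \cite{YB} through global attractors, and general fast dynamics in \cite{B24} through all invariant measures of \eqref{eq:ode}. Neither description excludes unstable sets, and \cite{B24} asks for a selection principle. Theorem \ref{thm:sel} gives one at the level of recurrent sets, also for Lipschitz $g$. Algorithms for bilevel problems with a nonconvex lower level are studied in \cite{BLPV,ZYV}, noisy slow-fast systems with smooth coefficients in \cite{BG}, and deterministic perturbations of systems with unstable equilibria in \cite{AP}. The relation $b\asymp a^{3/2}$ appears in the tuning of normalized gradient descent with momentum \cite{CM}, and \cite{YLH} observed that adaptive stepsizes can spoil time scale separation in minimax problems. To our knowledge, the threshold \eqref{eq:R} is new.

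Two ideas in the proofs are borrowed. Escape is proved by showing that nearby trajectories cannot all remain stuck, as in \cite{JGN}. The trap is a stochastic form of sliding mode and high gain feedback \cite{Utk,YKU}.

Fix $\theta\in[0,1)$. The following conditions are in force throughout.
\begin{itemize}
\item[(A1)] The positive sequences $a_n$ and $\epsilon_n$ are nonincreasing, $\epsilon_n\to0$ and $\sum_nb_n=\infty$. Also, $a_n=n^{-\alpha+o(1)}$ for some $\alpha\in(0,1)$, and $b_n/b_{n+1}=1+O(1/n)$.
\item[(A2)] The map $h$ is $C^2$. If $\theta>0$, $g$ is locally $\theta$-H\"older. If $\theta=0$, $g$ is Borel and locally bounded.
\item[(A3)] The $M^{(i)}_{k+1}$ are martingale differences for a filtration $\{\F_k\}$ to which $\{z_k\}$ is adapted. For each compact $\K$ there is $c>0$ such that, on $\{z_k\in\K\}$,
\[
\E\big[e^{c\|M^{(i)}_{k+1}\|}\mid\F_k\big]\le2\quad(i=1,2),\qquad
\E\big[M^{(1)}_{k+1}M^{(1)\top}_{k+1}\mid\F_k\big]\succeq cI .
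\]
\end{itemize}
For $\theta=0$, Theorem \ref{thm:conc} and \eqref{eq:occ} allow more: $g(z_k)$ may be replaced by any $\F_k$-measurable $g_k$ that is bounded by a constant on $\{z_k\in\K\}$, for each compact $\K$. Square summability of the stepsizes is not needed. Boundedness of the iterates is not proved here, and our almost sure statements hold on the event $\{\sup_n\|z_n\|<\infty\}$.

\section{Repelling Sets}\label{sec:rep}

Let $\phi_t$ be the flow of \eqref{eq:ode} for a fixed $y$.

\begin{definition}\label{def:rep}
A compact invariant set $\Lambda$ of $\phi$ is \emph{repelling} if it has the following two properties. First, there is a continuous $D\phi$-invariant splitting $\R^d=E_x^+\oplus E_x^-$ over $\Lambda$, with $E_x^+\ne\{0\}$, and there are constants $C$ and $0<\gamma_-<\gamma_+$ such that for $t\ge0$,
\[
\|D\phi_t(x)v\|\ge C^{-1}e^{\gamma_+t}\|v\|\ \ (v\in E_x^+),\qquad
\|D\phi_t(x)v\|\le Ce^{\gamma_-t}\|v\|\ \ (v\in E_x^-).
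\]
Second, with $\Pi_x^\pm$ the projections of the splitting, one of the following holds:
\begin{itemize}
\item[(R1)] $\|\Pi_x^+(x'-x)\|=o(\|x'-x\|)$ uniformly in $x,x'\in\Lambda$;
\item[(R2)] $\dim E^+_x=1$, and $\Lambda$ contains no arc on which $\|\Pi_x^-(x'-x)\|\le2\|\Pi_x^+(x'-x)\|$ for all $x,x'$.
\end{itemize}
\end{definition}

A repelling set may have stable and neutral directions. Condition (R1) covers equilibria having an eigenvalue with positive real part, which we call linearly unstable. It also covers periodic orbits with a Floquet multiplier outside the closed unit disc, and compact invariant $C^1$ manifolds tangent to $E^-$.

Condition (R2) covers every hyperbolic basic set that has one unstable direction and is not an attractor. Indeed, the local product structure would project an arc as in (R2) onto an interval of a local unstable manifold inside $\Lambda$, and a basic set containing a local unstable manifold is an attractor \cite[Section 5]{BR}. In particular, for $d\le3$ every hyperbolic basic set is an attractor or is repelling.

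Call a Lipschitz path $\xi$ an \emph{$\iota$-solution} if $\|\dot\xi-h(\xi,y)\|\le\iota$ a.e. Let $\mathcal R(y)$ be the closed set of points $x$ such that, for every $\iota>0$, some $\iota$-solution is within $\iota$ of $x$ at two times at least $1$ apart. When \eqref{eq:ode} has a compact global attractor, this is the chain recurrent set \cite{Con}. Put
\begin{equation}\label{eq:S}
S:=\text{closure of }\{(x,y):x\text{ lies in a connected component of }\mathcal R(y)\text{ that is not repelling}\}.
\end{equation}
If $h=-\nabla_xf$, all our results also hold with the alternative definition
\begin{equation}\label{eq:Sgrad}
S:=\{z:\nabla_xf(z)=0,\ \nabla_x^2f(z)\succeq0\},
\end{equation}
with no condition on the structure of the critical set. Where stated, we use the following replacement for global stability.
\begin{itemize}
\item[(H)] $S$ lies in the graph of a $C^1$ map $\lambda$ such that $h(\lambda(y),y)=0$ and $D_xh(\lambda(y),y)$ is Hurwitz for all $y$.
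\end{itemize}

Let $\Lambda$ be repelling for $y=y^\circ$, and let $\varphi_t$ be the flow of $F(z):=(h(z),0)$. We extend the splitting to $\R^{d+s}$ over $\hat\Lambda:=\Lambda\times\{y^\circ\}$ by
\[
\Pi^+_{(x,y^\circ)}(p,q):=\Big(\Pi_x^+p+\int_0^\infty D\phi_t(x)^{-1}\Pi^+_{\phi_tx}D_yh(\phi_tx,y^\circ)\,q\,dt,\ 0\Big),\qquad\Pi^-:=I-\Pi^+ .
\]
The integral converges uniformly, so $\Pi^+$ is a continuous projection onto $E_x^+\times\{0\}$. By the variation of constants formula, it commutes with $D\varphi_t$, and $D\varphi_t$ is $O(e^{\gamma_-t})$ on its kernel. For $z\notin\hat\Lambda$, let $\Pi^\pm_z$ be the projections at a nearest point of $\hat\Lambda$, chosen measurably. Define the cones
\[
\Cone_z(c):=\{v:\|\Pi_z^-v\|\le c\|\Pi_z^+v\|\}.
\]

\begin{lemma}\label{lem:cone}
There are $\ell\ge1$ and $\eta>0$ with the following property. Let $z,z'$ be within $\eta$ of $\hat\Lambda$, with $\|z'-\varphi_\ell z\|\le\eta$. If $v\in\Cone_z(2)$ and $\|v'-D\varphi_\ell(z)v\|\le\eta\|v\|$, then $v'\in\Cone_{z'}(1)$ and $\|\Pi^+_{z'}v'\|\ge4\|\Pi_z^+v\|$.
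\end{lemma}

\begin{proof}
For large $\ell$ there is $\Theta\ge1$ such that, over $\hat\Lambda$, $D\varphi_\ell$ expands the range of $\Pi^+$ by at least $8\Theta$ and the range of $\Pi^-$ by at most $\Theta$. With $\eta=0$ this gives the claim with $\Cone(1/4)$ and the factor $8$. Compactness and uniform continuity give it for small $\eta>0$.
\end{proof}

\section{Escape Bounds}

Let $t_k:=\sum_{j<k}a_j$ denote fast time. Fix a compact $\K$ and a large index $m$, and put
\[
r:=\sqrt{a_m}+\epsilon_m^{1/(1-\theta)}.
\]
Then $r\to0$ as $m\to\infty$, and $r^2/a_m\le2(1+R_m)$. For $j\ge m$ we have $a_j\le r^2$ and $\epsilon_j\le r^{1-\theta}$. By (A1), $a_j$ and $\epsilon_j$ vary by bounded factors on $[m,4m]$. The letters $C,c$ denote positive constants that do not depend on $m$. We write $\tau$ for the first index, from the starting index under discussion onwards, at which $z_j\notin\K$.

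Rewrite \eqref{eq:x}--\eqref{eq:y} as
\begin{equation}\label{eq:z}
z_{j+1}=z_j+a_j\big(F_j(z_j)+N_{j+1}+e_{j+1}\big),\qquad N_{j+1}:=(M^{(1)}_{j+1},\epsilon_jM^{(2)}_{j+1}).
\end{equation}
For $\theta>0$ we take $F_j=(h,\epsilon_jg)$ and $e_{j+1}=0$. For $\theta=0$ we take $F_j=F$ and $e_{j+1}=(0,\epsilon_jg_j)$, where $g_j$ is the slow drift. In both cases,
\begin{equation}\label{eq:e}
\Big\|\sum_{j=k}^{l-1}a_je_{j+1}\Big\|\le Cr(1+t_l-t_k),\qquad m\le k\le l\le\tau .
\end{equation}
We use Bernstein's inequality for martingales in the following form. For deterministic weights $0\le w_j\le\bar w$ with $\sum_jw_j\le W$,
\begin{equation}\label{eq:bern}
\Pb\Big(\sup_l\Big\|\sum_{j=k}^{l}w_jN_{j+1}1_{\{z_j\in\K\}}\Big\|>u\ \Big|\ \F_k\Big)\le C\exp\Big(-\frac{c\min\{u^2/W,u\}}{\bar w}\Big).
\end{equation}
The same bound holds with $M^{(2)}$ in place of $N$.

\subsection{Steering the noise}

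Fix $t_*\in(0,1)$ and $\ell\ge1$. Given $k$, let $k_0$ be the first index with $t_{k_0}-t_k\ge t_*$, and let $k_{i+1}$ be the first with $t_{k_{i+1}}-t_{k_i}\ge\ell$. For $v\in\R^d\times\{0\}$, let $\mathcal E(v)$ be the event that, for all $l\le\tau$,
\begin{align}
\Big\|\sum_{j=k}^{l-1}a_j(N_{j+1}+e_{j+1})-\frac{t_l-t_k}{t_{k_0}-t_k}\,rv\Big\|&\le Qr&&\text{if }k\le l\le k_0,\label{eq:kick}\\
\Big\|\sum_{j=k_i}^{l-1}a_j(N_{j+1}+e_{j+1})\Big\|&\le2^iQr&&\text{if }k_i\le l\le k_{i+1},\ i\ge0.\label{eq:quiet}
\end{align}
On this event the noise first delivers a push $rv$ and afterwards stays moderate.

\begin{lemma}\label{lem:steer}
There is $Q\ge1$, independent of $t_*$, with the following property. For every $t_*$ and $\bar H$ there is $C$ such that, for large $m$, $k\in[m,3m]$ and $\F_k$-measurable $v$ with $\|v\|\le\bar H$,
\[
\Pb(\mathcal E(v)\mid\F_k)\ge e^{-C(1+R_m)}.
\]
\end{lemma}

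\begin{proof}
Define $\mu\in\R^d$ by $(\mu,0)=rv/(t_{k_0}-t_k)$. Let $k\le j<k_0\wedge\tau$ and write $M=M^{(1)}_{j+1}$. By (A3) there is a constant $B_0$ such that
\[
\Sigma_j:=\E\big[MM^\top1_{\{\|M\|\le B_0\}}\mid\F_j\big]\succeq cI.
\]
Let $\hat M$ be $M1_{\{\|M\|\le B_0\}}$ minus its conditional mean, and put $Z_{j+1}:=1+\langle\Sigma_j^{-1}\mu,\hat M\rangle$. For large $m$ we have $0\le Z_{j+1}\le2$, and
\[
\E[Z_{j+1}\mid\F_j]=1,\qquad\E[Z_{j+1}M\mid\F_j]=\mu,\qquad\E[Z_{j+1}^2\mid\F_j]\le1+C\|\mu\|^2 .
\]
Let $\tilde\Pb$ have density $Z:=\prod_jZ_{j+1}$. Under $\tilde\Pb$, the conditional mean of $N_{j+1}$ differs from $(\mu,0)$ by at most $C\epsilon_j\|\mu\|$, which is below $r$ for large $m$. Its conditional second moment is at most doubled. Since $\sum_{j=k}^{k_0-1}a_j^2\le2r^2$, Doob's inequality and \eqref{eq:e} show that \eqref{eq:kick} has conditional $\tilde\Pb$-probability at least $1/2$, for a $Q$ independent of $t_*$ and $\bar H$.

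By the Cauchy--Schwarz inequality, the conditional $\Pb$-probability of \eqref{eq:kick} is therefore at least
\[
\frac1{4\E[Z^2\mid\F_k]}\ge\tfrac14e^{-C\|\mu\|^2(k_0-k)}\ge\tfrac14e^{-C'r^2/a_m}.
\]
Given $\F_{k_0}$, Doob's inequality and \eqref{eq:e} bound the probability that \eqref{eq:quiet} fails by $\sum_iC4^{-i}Q^{-2}$. This is at most $1/2$ for large $Q$.
\end{proof}

\subsection{Escape from a repelling set}

In this subsection $\ell$ and $\eta$ are as in Lemma \ref{lem:cone}, and $\K$ is a compact neighborhood of $\hat\Lambda$ on which $\varphi_t$ is defined for $0\le t\le\ell+1$.

\begin{lemma}\label{lem:two}
Let $z_j,z_j'\in\K$, $k_i\le j\le k_{i+1}$, be two solutions of \eqref{eq:z}, each with its own perturbations. Suppose that the sums in \eqref{eq:quiet} have norm at most $\sigma\in[r,1]$ for both. Let $\Delta$ and $\Delta'$ be the values of $z_j'-z_j$ at $j=k_i$ and $j=k_{i+1}$. Then $\|z_{k_{i+1}}-\varphi_\ell z_{k_i}\|\le C(\sigma+r^{1-\theta})$, and
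\[
\|\Delta'-D\varphi_\ell(z_{k_i})\Delta\|\le C\big(\|\Delta\|^2+r^{1-\theta}\|\Delta\|^\theta+\sigma\big).
\]
\end{lemma}

\begin{proof}
Put $\Delta_j=z_j'-z_j$ and $\bar z_j=\varphi_{t_j-t_{k_i}}z_{k_i}$. On $\K$, the map $F_j-F$ has size and $\theta$-H\"older constant at most $Cr^{1-\theta}$. Also $r^{1-\theta}u^\theta\le r+u$ for $u\ge0$. Gronwall's inequality thus gives
\[
\|z_j-\bar z_j\|\le C(\sigma+r^{1-\theta}),\qquad\|\Delta_j\|\le C(\|\Delta\|+\sigma).
\]
The first bound yields the first claim. Next, $F_j(z_j')-F_j(z_j)$ differs from $DF(\bar z_j)\Delta_j$ by at most
\[
C(\|\Delta_j\|+\|z_j-\bar z_j\|)\|\Delta_j\|+Cr^{1-\theta}\|\Delta_j\|^\theta\le C\big(\|\Delta\|^2+r^{1-\theta}\|\Delta\|^\theta+\sigma\big).
\]
The ordered product of the matrices $I+a_jDF(\bar z_j)$ is $D\varphi_\ell(z_{k_i})+O(a_m)$. A second use of Gronwall's inequality finishes the proof.
\end{proof}

The next lemma is the main step. It uses no invariant manifold of the coupled system, which need not exist when $g$ is not Lipschitz.

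\begin{lemma}\label{lem:escape}
There are an open neighborhood $B$ of $\hat\Lambda$ and a constant $C$ such that, for large $m$ and $k\in[m,3m]$,
\[
\Pb\big(z_j\notin B\text{ for some }j\ge k\text{ with }t_j-t_k\le C\log m\ \big|\ \F_k\big)\ge e^{-C(1+R_m)}.
\]
\end{lemma}

\begin{proof}
We first choose $\delta$ and $t_*$ small and $H$ large, then an integer $L$ and a small neighborhood $B\subset\K$, and finally $m$ large. Until the last paragraph of the proof, constants do not depend on these choices.

Let $z_k\in B$, let $\mathbf u$ be a unit vector in the range of $\Pi^+_{z_k}$, and put $I=\lceil\log m\rceil$. We claim that there cannot be $L+1$ solutions $z^0,\dots,z^L$ of \eqref{eq:z}, all starting at $z_k$ and staying in $B$ up to index $k_I$, such that $z^p$ satisfies \eqref{eq:kick}--\eqref{eq:quiet} with $v=pH\mathbf u$. Suppose there are. For $1\le p\le L$ put
\[
\Delta_i^p:=z^p_{k_i}-z^{p-1}_{k_i},\qquad d_i:=\sum_p\|\Delta_i^p\|,\qquad A_i:=D\varphi_\ell(z^0_{k_i}).
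\]
Cones and projections at stage $i$ are taken at $z^0_{k_i}$.

\emph{Step 1: the solutions separate.} By \eqref{eq:kick} and Gronwall's inequality,
\begin{equation}\label{eq:init}
\|\Delta_0^p-Hr\mathbf u\|\le C(t_*+1/H)Hr .
\end{equation}
Since $\|z^0_{k_0}-z_k\|\le C(t_*+r)$, we have $\mathbf u\in\Cone(1/2)$ at stage $0$. Hence the following holds for $i=0$:
\begin{equation}\label{eq:ind}
\Delta_i^p\in\Cone(1),\qquad\|\Pi^+\Delta_i^p\|\ge4^{i-1}Hr\qquad\text{for all }p .
\end{equation}
Assume \eqref{eq:ind} and $d_i<\delta$. Then $\sigma:=2^iQr\le C\delta$. Apply Lemma \ref{lem:two}, and move the point of linearization from $z^{p-1}_{k_i}$ to $z^0_{k_i}$. This gives
\begin{equation}\label{eq:rel}
\|\Delta_{i+1}^p-A_i\Delta_i^p\|\le\eta_i\|\Delta_i^p\|,\qquad\eta_i:=C\big(d_i+(2^iH)^{-(1-\theta)}\big)\le\eta .
\end{equation}
By Lemma \ref{lem:cone}, \eqref{eq:ind} holds for $i+1$, and each $\|\Pi^+\Delta^p_i\|$ is at least quadrupled.

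For large $m$ we have $d_0<\delta$, while $4^Ir\to\infty$. So there is a first $J\in[1,I]$ with $d_J\ge\delta$, and $d_J\le C\delta$ by \eqref{eq:rel}. Since $d_i$ is comparable to $\sum_p\|\Pi^+\Delta_i^p\|$, which grows geometrically,
\begin{equation}\label{eq:sum}
\sum_{i<J}\eta_i\le C\big(\delta+H^{-(1-\theta)}\big).
\end{equation}

\emph{Step 2: case (R1).} Take $L=1$. We have found two points of $B$ whose difference lies in $\Cone(1)$ and has length in $[\delta,C\delta]$. For small $\delta$, (R1) shows that $\hat\Lambda$ contains no such pair. By compactness, neither does a small enough $B$. This proves the claim in this case.

\emph{Step 3: case (R2).} Let $v_0=Hr\mathbf u$ and $v_{i+1}=A_iv_i$. By Lemma \ref{lem:cone}, $v_i\in\Cone(1)$. We first show that
\begin{equation}\label{eq:dom}
\|A_{n-1}\cdots A_i\|\le C\|v_n\|/\|v_i\|,\qquad0\le i\le n\le J .
\end{equation}
Let $\|w\|\le c\|v_i\|$ with $c$ small, and let $w'=A_{n-1}\cdots A_iw$. For $|t|\le1$ we have $v_i+tw\in\Cone(2)\setminus\{0\}$, and hence $v_n+tw'\in\Cone(2)\setminus\{0\}$. So $\Pi^+(v_n+tw')$ never vanishes. As $\Pi^+$ has rank one, this forces $\|\Pi^+w'\|<\|\Pi^+v_n\|$. The cone condition then gives $\|v_n+w'\|\le6\|\Pi^+v_n\|$, and \eqref{eq:dom} follows.

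By \eqref{eq:init}, \eqref{eq:rel}, \eqref{eq:dom} and variation of constants,
\[
\frac{\|\Delta_n^p-v_n\|}{\|v_n\|}\le C(t_*+1/H)+C\sum_{i<n}\eta_i\frac{\|\Delta_i^p\|}{\|v_i\|}.
\]
Induction on $n$ and \eqref{eq:sum} yield $\|\Delta_J^p-v_J\|\le\iota\|v_J\|$, where $\iota=C(\delta+t_*+H^{-(1-\theta)})$ does not depend on $L$.

Thus the points $z^p_{k_J}\in B$ are the vertices of a polygonal line with length in $[\delta,C\delta]$, and each of its $L$ edges is within $\iota\|v_J\|$ of the same vector $v_J\in\Cone(1)$. Suppose that such a line existed for all large $L$, with $B$ the $1/L$-neighborhood of $\hat\Lambda$. By the Arzel\`a--Ascoli theorem, a subsequence would converge to an arc in $\hat\Lambda$. For small $\iota$ and $\delta$, every chord of this arc lies in $\Cone_z(2)$ for every $z$ on the arc. This contradicts (R2). So the claim holds for some $L$ and $B$.

\emph{Step 4: conclusion.} Work under a regular conditional law of the future given $\F_k$. If each event $\mathcal E(pH\mathbf u)$, $0\le p\le L$, met $\{z_j\in B\text{ for }k\le j\le k_I\}$ with positive probability, we could pick one path from each and contradict the claim. So one of these events forces an exit from $B$. Lemma \ref{lem:steer} with $\bar H=LH$ bounds its probability from below.
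\end{proof}

\subsection{Time spent away from $S$}

Now let $\K$ be any compact set. Fix $0<\nu\le\min\{\alpha(1-\theta),1-\alpha\}/20$ and put $T=m^\nu$. The \emph{stretch} starting at $k\in[m,2m]$ consists of the indices $j\ge k$ with $t_j-t_k<T^3$. For large $m$ it lies in $[m,3m]$.

\begin{lemma}\label{lem:stretch}
For each $\delta>0$ there are $\kappa\in(0,1]$ and $C$ with the following property. If $m$ is large and $R_m\le\kappa\log m$, then, given $\F_k$, with probability at least $1-\exp(-T^{1/3})$,
\[
\sum_{j\text{ in the stretch},\ j<\tau}a_j1_{\{\dist(z_j,S)>\delta\}}\le CT^2 .
\]
\end{lemma}

\begin{proof}
Below we select finitely many neighborhoods $B$ from Lemma \ref{lem:escape}, independently of $m$. Consider the event that, within the stretch and before $\tau$,
\begin{itemize}
\item[(i)] all sums $\sum_{j=k}^{l}a_jN_{j+1}$ have norm at most $T^{-6}$;
\item[(ii)] the iterate does not stay in any one of these $B$ for a fast time $T$.
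\end{itemize}
By \eqref{eq:bern}, (i) fails with probability at most $e^{-T}$. By repeated use of Lemma \ref{lem:escape}, a stay of length $T$ from a given index has probability at most
\begin{equation}\label{eq:stay}
\big(1-e^{-C}m^{-C\kappa}\big)^{\lfloor T/(C\log m)\rfloor}\le\exp(-T^{1/2}),
\end{equation}
provided $C\kappa\le\nu/4$. A union bound shows that (i) and (ii) hold with the required probability. We assume them from now on.

Since $R_m\le\log m$, both $r$ and $\epsilon_m$ are at most $T^{-10+o(1)}$. Let $\xi(t_k)=x_k$ and $\dot\xi=h(z_j)$ on $(t_j,t_{j+1})$. By (i) and \eqref{eq:e}, for $j<\tau$ in the stretch and $t\in(t_j,t_{j+1})$,
\begin{equation}\label{eq:xi}
\|z_j-(\xi(t),y_k)\|+\|\dot\xi(t)-h(\xi(t),y_k)\|\le CT^{-6}.
\end{equation}

\emph{The case \eqref{eq:S}.} Let $X\subset\R^d$ be a closed ball whose interior contains the projection of $\K$. Fix $y^\circ$. To each component of the compact set $\mathcal R(y^\circ)\cap X$ attach an open neighborhood $O$, as follows. If the component lies in a repelling component $\Lambda$ of $\mathcal R(y^\circ)$, require $\overline O\times\{y^\circ\}$ to lie in the corresponding $B$. Otherwise let $O$ be its $\delta/2$-neighborhood, so that $O\times\{y^\circ\}$ is within $\delta/2$ of $S$. A component of a compact set is the intersection of its relatively clopen neighborhoods. Hence $\mathcal R(y^\circ)\cap X$ is covered by finitely many disjoint open sets $U_1,\dots,U_q$, each contained in one $O$.

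Each $x\in X\setminus\bigcup_iU_i$ has an $\iota_x>0$ such that the visits of any $\iota_x$-solution to the open ball of radius $\iota_x$ about $x$ lie in one time interval of length $1$. Finitely many of these balls, say $q'$, cover $X\setminus\bigcup_iU_i$.

Let $y_k$ be near $y^\circ$ and $m$ large. By \eqref{eq:xi}, $\xi$ is outside $\bigcup_iU_i$ only during $q'$ unit intervals. On each of the at most $q'+1$ remaining intervals it stays in a single $U_i$. There the iterate either stays within $\delta$ of $S$ or stays in one $B$. In the second case the interval has length at most $T+2$, by (ii). So the sum in the lemma is at most $CT$. Finitely many points $y^\circ$ suffice to cover all possible $y_k$.

\emph{The case \eqref{eq:Sgrad}.} Let $\K'$ be a compact neighborhood of $\K$. The zeros of $h$ in $\K'$ at distance at least $\delta/2$ from $S$ form a compact set of linearly unstable equilibria. Cover it by finitely many sets $B$, applying Lemma \ref{lem:escape} to single points. By compactness there is $\iota>0$ with this property: a subset of $\K'$ of diameter at most $2\iota$ that contains a point with $\|h\|\le\iota$ lies within $\delta$ of $S$ or inside one $B$.

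With $h$ evaluated at $(\xi,y_k)$, we have
\[
-2\tfrac{d}{dt}f(\xi,y_k)=\|h\|^2+\|\dot\xi\|^2-\|\dot\xi-h\|^2 .
\]
So \eqref{eq:xi} gives $\int(\|h\|^2+\|\dot\xi\|^2)\,dt\le C$. Cut the time interval into pieces of length $2T$. All but $CT$ of them are complete and contribute at most $\iota^2/(2T)$ to this integral. On such a piece $\xi$ has diameter at most $\iota$, and $\|h\|\le\iota$ somewhere. By (ii) and \eqref{eq:xi}, the iterate is within $\delta$ of $S$ throughout the piece. The other pieces have total length at most $CT^2$.
\end{proof}

\section{Concentration Bounds}

\subsection{Concentration of $\|x_n-\lambda(y_n)\|$}

Assume (H), and fix a compact $\K$ and $\delta>0$. Let $\tau$ be the first index $j\ge m$ with $z_j\notin\K$. Linearization and compactness give $\ell$, $C_1\ge1$ and $\delta_1>0$, uniform over the projection of $\K$ on $\R^s$, with the following property. A solution of \eqref{eq:ode} that starts within $\delta'\le\delta_1$ of $\lambda(y)$ stays within $C_1\delta'$ of it, and is within $\delta'/2$ from time $\ell$ on. Take $\delta'=\min\{\delta_1,\delta/(2C_1)\}$.

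We first show that the iterate gets close to $\lambda$. The interval $[m,2m]$ contains at least $m^{1-\alpha-4\nu}$ disjoint stretches. Apply Lemma \ref{lem:stretch} to each of them with a small enough distance, and suppose that $R_m\le\kappa\log m$. Since $CT^2<T^3$, each stretch has conditional probability at least $1/2$ of containing an index $j$ with $j\ge\tau$ or $\|x_j-\lambda(y_j)\|\le\delta'$. The probability that $[m,2m]$ contains no such index is thus at most
\[
2^{-m^{1-\alpha-4\nu}}.
\]

We next show that it stays close. Suppose that $\|\sum_{j=k}^{l-1}a_jN_{j+1}\|\le\iota$ whenever $m\le k\le l\le\tau$ and $t_l-t_k\le\ell+1$. By \eqref{eq:bern}, for large $m$ this fails with probability at most
\[
\sum_{k\ge m}Ce^{-c/a_k}\le\exp(-m^{\alpha-\nu}).
\]
On such an interval, Gronwall's inequality keeps $x_j$ within $C(\iota+r^{1-\theta})$ of the solution of \eqref{eq:ode} started at $x_k$ with $y=y_k$. The point $\lambda(y_j)$ moves by at most a similar amount. For small $\iota$ and large $m$, the two errors total less than $\delta'/2$. So if $\|x_k-\lambda(y_k)\|\le\delta'$, this distance is at most $\delta$ up to the first index $l$ with $t_l-t_k\ge\ell$, and is again at most $\delta'$ at $l$. By induction it is at most $\delta$ until $\tau$.

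Since $\nu$ may be taken arbitrarily small, we have proved the following.

\begin{theorem}\label{thm:conc}
Assume (A1)--(A3) and (H). For every compact $\K$ and all $\delta,\chi>0$ there are $\kappa>0$ and $m_0$ such that, whenever $m\ge m_0$ and $R_m\le\kappa\log m$,
\[
\Pb\big(\|x_n-\lambda(y_n)\|\le\delta\ \text{ for all }2m\le n<\tau\ \big|\ \F_m\big)\ge1-\exp\big(-m^{\min\{\alpha,1-\alpha\}-\chi}\big),
\]
where $\tau=\inf\{n\ge m:z_n\notin\K\}$. In particular, if $\liminf R_n/\log n=0$, then $x_n-\lambda(y_n)\to0$ a.s.\ on $\{\sup_n\|z_n\|<\infty\}$.
\end{theorem}

The bound holds for every value of $z_m\in\K$, including points of the repelling sets.

\subsection{Several attractors, and the limit of $\{y_n\}$}

We now drop (H) and assume $R_n=o(\log n)$. Let $\hat t_n:=\sum_{k<n}b_k$, and let $\bar y$ be the piecewise linear path with $\bar y(\hat t_n)=y_n$. We work on the event that all iterates lie in a given compact $\K$.

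Apply Lemma \ref{lem:stretch} with $k=m$, for every $m$. By the Borel--Cantelli lemma, a.s.\ its conclusion holds for all large $m$. Tile the large indices by consecutive stretches of this kind. Each has slow length $O(\epsilon_mT^3)=o(1)$. Since $\epsilon_j$ varies by a bounded factor on it, a fraction $O(1/T)$ of that length is spent farther than $\delta$ from $S$. Hence, for every $\delta>0$,
\begin{equation}\label{eq:occ}
\lim_{t\to\infty}\ \sum_{k:\ t\le\hat t_k<t+1}b_k1_{\{\dist(z_k,S)>\delta\}}=0 .
\end{equation}

By \eqref{eq:bern} and the Borel--Cantelli lemma, the partial sums of $b_kM^{(2)}_{k+1}$ over slow intervals of length at most one tend to zero uniformly, a.s. So the shifts $\bar y(t+\cdot)$ are relatively compact for locally uniform convergence as $t\to\infty$, and their limit points are bounded Lipschitz paths on $\R$. Put $S_y:=S\cap(\R^d\times\{y\})$ and
\[
\mathcal G(y):=\bigcap_{\delta>0}\overline{\operatorname{conv}}\,\{g(z):\dist(z,S_y)\le\delta\}.
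\]
Let $y(\cdot)$ be a limit point, and fix a time $u$ and $\delta>0$. By compactness, a point of $\K$ that is close enough to $S$, and whose second component is close enough to $y(u)$, lies within $\delta$ of $S_{y(u)}$. For $u'$ near $u$, the quotient $(y(u')-y(u))/(u'-u)$ is a limit of weighted averages of the $g(z_k)$. By \eqref{eq:occ}, it lies in $\overline{\operatorname{conv}}\{g(z):\dist(z,S_{y(u)})\le\delta\}$. Letting $u'\to u$ and then $\delta\to0$ gives the next theorem.

\begin{theorem}\label{thm:sel}
Assume (A1)--(A3) and $R_n=o(\log n)$. Almost surely on $\{\sup_n\|z_n\|<\infty\}$, \eqref{eq:occ} holds for every $\delta>0$, and every limit point of $\bar y(t+\cdot)$ satisfies $\dot y\in\mathcal G(y)$ a.e. If the only bounded solution of this inclusion on $\R$ is a constant $y^*$, then $y_n\to y^*$ a.s.\ on that event.
\end{theorem}

\begin{remark}
If $g$ is locally Lipschitz and $\epsilon_n=O(n^{-c})$ for some $c>0$, then $R_n\to0$ for $\theta$ close to $1$. So for Lipschitz $g$, both theorems apply to all stepsizes $n^{-\alpha},n^{-\beta}$ with $0<\alpha<\beta\le1$.
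\end{remark}

\begin{remark}[Markov noise]
The proofs of Theorem \ref{thm:conc} and \eqref{eq:occ} use $e_{j+1}$ only through \eqref{eq:e}. Let $h$ and $g$ also depend on a finite state chain $Y_k$ whose transition matrix is irreducible and is a $C^2$ function of $z_k$. Let the $M^{(i)}_{k+1}$ be bounded while $z_k$ is in a compact set. The Poisson equation \cite{BMP} puts the iteration in the form \eqref{eq:z}, with averaged drifts, additional bounded martingale differences, and
\[
e_{j+1}=\big(V_1(z_j,Y_j)-V_1(z_j,Y_{j+1}),\ \epsilon_j(V_2(z_j,Y_j)-V_2(z_j,Y_{j+1}))\big).
\]
Here $V_1$ is locally Lipschitz and $V_2$ is locally $\theta$-H\"older. (For $\theta=0$, only $h$ is averaged and the second component stays $\epsilon_jg_j$.) Summation by parts gives \eqref{eq:e}, because $a_j+\epsilon_ja_j^\theta\le2r$. So both results hold for the averaged $h$, provided the total martingale differences satisfy (A3).
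\end{remark}

\section{Reversal of the Time Scales}

Let $G:\R^{d+s}\to\R^s$ be $C^2$, and let $z^\circ$ be a common zero of $h$ and $G$ at which
\begin{equation}\label{eq:rev}
D_yG+D_yG^\top\prec0,\qquad\bar A:=D_xh-D_yh\,(D_yG)^{-1}D_xG\ \text{ is Hurwitz}.
\end{equation}
These open conditions make $z^\circ$ stable for the drifts $(h,G)$ when $y$ is the \emph{fast} variable. They allow $D_xh$ to be unstable. For $h=-\nabla_xf$ and $G=\nabla_yf$, they are the second order sufficient conditions for a local solution of $\min_x\max_yf$ \cite{JNJ}, whereas the scheme is meant to solve $\max_y\min_xf$. Suppose that near $z^\circ$ the slow drift is the normalization
\begin{equation}\label{eq:norm}
g=\Gamma\,G/\|G\|^{1-\theta}\qquad(g=0\text{ where }G=0),
\end{equation}
with a gain $\Gamma>0$. This is consistent with (A2).

\begin{theorem}\label{thm:rev}
Assume (A1)--(A3), \eqref{eq:rev} and \eqref{eq:norm}. There is $\kappa^*<\infty$, depending on $h$, $G$ and the constants in (A3), such that if
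\[
\Gamma^{2/(1-\theta)}\liminf_nR_n/\log n>\kappa^*,
\]
then for all large $m$,
\[
\Pb(z_n\to z^\circ\mid\F_m)\ge1-1/m\qquad\text{on }\{\|z_m-z^\circ\|\le\sqrt{a_m}\}.
\]
In particular, every $\Gamma>0$ has this property if $R_n/\log n\to\infty$.
\end{theorem}

\begin{proof}
Take $z^\circ=0$. Let $\K$ be a small closed ball about $0$ on which \eqref{eq:norm} holds and
\[
\langle v,D_yG(z)v\rangle\le-c\|v\|^2,\qquad\|z\|\le C(\|x\|+\|G(z)\|),\qquad\|h(z)-\bar Ax\|\le C(\|G(z)\|+\|z\|^2).
\]
Constants below do not depend on $\Gamma$, although the required size of $m$ does.

Define $\zeta_m=0$ and $\zeta_{k+1}=(1-a_k)\zeta_k+a_kN_{k+1}1_{\{z_k\in\K\}}$. By (A1), $1/j=o(a_j)$, and so $a_j(1-a_{j+1})\le a_{j+1}$ for large $j$. Hence $\zeta_k$ is a sum of martingale differences whose weights are at most $2a_k$ and total at most $1$. Put $\rho_k=C_0\sqrt{a_k\log k}$. For large $C_0$, \eqref{eq:bern} gives $\Pb(\|\zeta_k\|>\rho_k\mid\F_m)\le Ck^{-3}$. So with probability at least $1-1/m$ we have $\|\zeta_k\|\le\rho_k$ for all $k\ge m$. We work on this event, and note that $\rho_{k+1}=\rho_k(1+o(a_k))$.

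Let $\tilde z_k=(\tilde x_k,\tilde y_k):=z_k-\zeta_k$ and $s_k:=G(\tilde z_k)$. While $z_k\in\K$,
\begin{equation}\label{eq:tilde}
\tilde z_{k+1}=\tilde z_k+a_k\big((h(z_k),\epsilon_kg(z_k))+\zeta_k\big).
\end{equation}
Choose a norm $|\cdot|$ on $\R^d$ with $|(I+a\bar A)x|\le(1-ca)|x|$ for small $a>0$. We show by induction that
\begin{equation}\label{eq:box}
\|s_k\|\le c_1\rho_k,\qquad|\tilde x_k|\le c_2\rho_k\qquad(k\ge m),
\end{equation}
where $c_1$ is chosen large first and $c_2$ afterwards. This implies $z_k\to0$. It holds at $k=m$ because $\sqrt{a_m}=o(\rho_m)$. Assume it at $k$, so that $\|z_k\|=O(\rho_k)$ and $z_k\in\K$.

For the fast component, \eqref{eq:tilde} and the choice of $c_2$ give
\[
|\tilde x_{k+1}|\le(1-ca_k)c_2\rho_k+C(c_1+1)a_k\rho_k\le(1-ca_k/2)c_2\rho_k\le c_2\rho_{k+1}.
\]
For $s_k$, Taylor's formula gives
\[
s_{k+1}-s_k=b_kD_yG(\tilde z_k)g(z_k)+O(a_k\rho_k).
\]
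In particular $\|s_{k+1}-s_k\|=o(a_k)$, which settles the case $\|s_k\|\le c_1\rho_k/2$.

In the other case, use $\|G(z_k)-s_k\|\le C\rho_k$, with $C$ independent of $c_1$ and $c_2$. For large $c_1$ it implies
\[
\langle s_k,D_yG(\tilde z_k)g(z_k)\rangle\le-c\Gamma\|s_k\|^{1+\theta}\le-c\Gamma\rho_k^{1+\theta}.
\]
Since $a_k^2\le a_k\rho_k^2$, it follows that
\[
\|s_{k+1}\|^2\le\|s_k\|^2-a_k\rho_k^2\big(c\Gamma\epsilon_k\rho_k^{\theta-1}-C\big),\qquad
\Gamma\epsilon_k\rho_k^{\theta-1}=\Big(\frac{\Gamma^{2/(1-\theta)}R_k}{C_0^2\log k}\Big)^{(1-\theta)/2}.
\]
For large $\kappa^*$ we have $c\Gamma\epsilon_k\rho_k^{\theta-1}-C\ge1$. Then $\|s_{k+1}\|^2\le(c_1^2-a_k)\rho_k^2\le c_1^2\rho_{k+1}^2$. This proves \eqref{eq:box}.
\end{proof}

Such traps require little of $h$. Let $z^\circ$ be any zero of $h$ at which $(D_xh,D_yh)$ is stabilizable, that is, $D_xh+D_yh\,K$ is Hurwitz for some matrix $K$. A generic pair of matrices has this property, even for $s=1$. Then $G=K(x-x^\circ)-(y-y^\circ)$ satisfies \eqref{eq:rev}. Moreover, \eqref{eq:norm} is needed only near $z^\circ$. So the trap cannot be detected from the reduced ODE $\dot y=g(\lambda(y),y)$.

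We now check the example \eqref{eq:ex}. There $\nabla_xf=(\|x\|^2-7)x+w$, with $w=(y,6+y)\ne0$. So the critical points are $x=tw/\|w\|$ with $t(t^2-7)=-\|w\|$, and the Hessian has eigenvalues $t^2-7$ and $3t^2-7$. It is positive semidefinite only at the unique root $t<-\sqrt7$, where it is positive definite. Hence (H) holds with \eqref{eq:Sgrad}, and $\lambda(y)$ is the global minimizer.

Let $G=\partial_yf=u+v-2-y/8$, and let $g$ be given everywhere by \eqref{eq:norm}. The function $\Phi(y)=\min_xf(x,y)$ is strongly concave, with $\Phi'(y)=G(\lambda(y),y)$. Away from its maximizer $y^*$, $\mathcal G(y)$ is the single value $g(\lambda(y),y)$, which is continuous there and has the sign of $\Phi'(y)$. So $y^*$ is the only bounded solution of $\dot y\in\mathcal G(y)$ on $\R$. Since $\lambda(0)=(0,-3)$, we have $\Phi'(0)=-5$ and $y^*\ne0$.

On the other hand, $z^\circ=((0,2),0)$ is a common zero of $h$ and $G$, and there
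\[
D_xh=\begin{pmatrix}3&0\\0&-5\end{pmatrix},\qquad D_yG=-\tfrac18,\qquad\bar A=-\begin{pmatrix}5&8\\8&13\end{pmatrix}.
\]
So $z^\circ$ is linearly unstable for \eqref{eq:ode} and satisfies \eqref{eq:rev}. With independent standard Gaussian noise, $\{\|z_m-z^\circ\|\le\sqrt{a_m}\}$ has positive probability. For $\theta=0$ and power law stepsizes, $R_n=n^{3\alpha-2\beta}$. The claims made after \eqref{eq:ex} now follow from Theorems \ref{thm:conc}, \ref{thm:sel} and \ref{thm:rev}. The same example completes the general criterion.

\begin{theorem}\label{thm:iff}
Fix $\theta\in[0,1)$ and stepsizes satisfying (A1). The following are equivalent.
\begin{itemize}
\item[(i)] $\displaystyle\liminf_{n\to\infty}\frac{b_n^2}{a_n^{3-\theta}\log^{1-\theta}n}=0$.
\item[(ii)] For every scheme satisfying (A2), (A3) and (H), $x_n-\lambda(y_n)\to0$ a.s.\ on $\{\sup_n\|z_n\|<\infty\}$.
\item[(iii)] For every scheme satisfying (A2) and (A3), a.s.\ $z_n$ does not converge to a point $(x,y)$ such that $x$ is a linearly unstable equilibrium of \eqref{eq:ode}.
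\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:R}, (i) says that $\liminf R_n/\log n=0$. Then (ii) is part of Theorem \ref{thm:conc}. For (iii), cover the points in question by countably many open sets $B$ from Lemma \ref{lem:escape}. Apply \eqref{eq:stay} along a sequence of $m$ with $R_m=o(\log m)$. It shows that the iterate eventually stays in a given $B$ with probability zero.

If (i) fails, take the example \eqref{eq:ex} with Gaussian noise, the drift \eqref{eq:norm} and a large $\Gamma$. By Theorem \ref{thm:rev}, $z_n\to((0,2),0)$ with positive probability. So (ii) and (iii) both fail.
\end{proof}

\section{Conclusion}

When the fast ODE has repelling sets and the slow update is not Lipschitz, $b_n/a_n\to0$ does not make the slow iterate look frozen. For power law stepsizes the exact requirement is $b_n=O(a_n^{(3-\theta)/2})$, which is $b_n=O(a_n^{3/2})$ for arbitrary bounded updates. In the latter case, no nonsummable power law $b_n$ meets it once $\alpha>2/3$. When the requirement is met, an all-time concentration bound for the fast iterate, of the kind sought in \cite{BP}, holds under (H) in place of global stability, for as long as the iterates stay in a compact set.

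Some questions remain. We have not identified the critical constant for a given problem when $R_n$ is of exact order $\log n$. Definition \ref{def:rep} leaves out degenerate saddles and general chaotic saddles with several expanding directions. Finally, Theorem \ref{thm:sel} does not choose among attractors, or among the invariant measures on one attractor.

\begin{thebibliography}{99}

\bibitem{AP} D. Angeli and L. Praly, ``Stability robustness in the presence of exponentially unstable isolated equilibria,'' \emph{IEEE Trans. Automat. Control}, vol. 56, 2011.

\bibitem{Ben} M. Bena\"im, ``Dynamics of stochastic approximation algorithms,'' in \emph{S\'eminaire de Probabilit\'es XXXIII}, Springer, 1999, pp. 1--68.

\bibitem{BMP} A. Benveniste, M. M\'etivier and P. Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}, Springer, 1990.

\bibitem{BG} N. Berglund and B. Gentz, \emph{Noise-Induced Phenomena in Slow-Fast Dynamical Systems}, Springer, 2006.

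\bibitem{BLPV} J. Bolte, T. L\^e, E. Pauwels and S. Vaiter, ``Bilevel gradient methods and the Morse parametric qualification condition,'' arXiv:2502.09074.

\bibitem{B97} V. S. Borkar, ``Stochastic approximation with two time scales,'' \emph{Systems Control Lett.}, vol. 29, pp. 291--294, 1997.

\bibitem{B24} V. S. Borkar, ``Stochastic approximation with two time scales: the general case,'' arXiv:2412.19872.

\bibitem{BP} V. S. Borkar and S. Pattathil, ``Concentration bounds for two time scale stochastic approximation,'' arXiv:1806.10798.

\bibitem{BR} R. Bowen and D. Ruelle, ``The ergodic theory of Axiom A flows,'' \emph{Invent. Math.}, vol. 29, pp. 181--202, 1975.

\bibitem{BD} O. Brandi\`ere and M. Duflo, ``Les algorithmes stochastiques contournent-ils les pi\`eges?'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 32, pp. 395--427, 1996.

\bibitem{Con} C. Conley, \emph{Isolated Invariant Sets and the Morse Index}, American Mathematical Society, 1978.

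\bibitem{CM} A. Cutkosky and H. Mehta, ``Momentum improves normalized SGD,'' in \emph{Proc. ICML}, 2020.

\bibitem{Haj} B. Hajek, ``Cooling schedules for optimal annealing,'' \emph{Math. Oper. Res.}, vol. 13, pp. 311--329, 1988.

\bibitem{HLZ} Y. Han, X. Li and Z. Zhang, ``Finite-time decoupled convergence in nonlinear two-time-scale stochastic approximation,'' arXiv:2401.03893.

\bibitem{JGN} C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan, ``How to escape saddle points efficiently,'' in \emph{Proc. ICML}, 2017.

\bibitem{JNJ} C. Jin, P. Netrapalli and M. I. Jordan, ``What is local optimality in nonconvex-nonconcave minimax optimization?'' in \emph{Proc. ICML}, 2020.

\bibitem{Pem} R. Pemantle, ``Nonconvergence to unstable points in urn models and stochastic approximations,'' \emph{Ann. Probab.}, vol. 18, pp. 698--712, 1990.

\bibitem{SBM} R. Singh, V. S. Borkar and E. Moulines, ``Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise,'' arXiv:2609.34791.

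\bibitem{Utk} V. I. Utkin, \emph{Sliding Modes in Control and Optimization}, Springer, 1992.

\bibitem{YB} V. G. Yaji and S. Bhatnagar, ``Stochastic recursive inclusions in two timescales with nonadditive iterate-dependent Markov noise,'' \emph{Math. Oper. Res.}, vol. 45, pp. 1405--1444, 2020.

\bibitem{YLH} J. Yang, X. Li and N. He, ``Nest your adaptive algorithm for parameter-agnostic nonconvex minimax optimization,'' in \emph{Proc. NeurIPS}, 2022.

\bibitem{YKU} K.-K. D. Young, P. V. Kokotovi\'c and V. I. Utkin, ``A singular perturbation analysis of high-gain feedback systems,'' \emph{IEEE Trans. Automat. Control}, vol. 22, pp. 931--938, 1977.

\bibitem{ZYV} Z. Zhang, M. Yu, A. Velasquez, N. D. Bastian and J. Liu, ``To solve bilevel optimization with nonconvex lower levels, we need second-order stationarity,'' arXiv:2609.30501.

\end{thebibliography}

\end{document}
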